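# Lipschitz Stability of Generalized Equations Without Perfect Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Ioffe estimated the Lipschitz modulus of the solution map of $y\in F(x)+Ax$ under joint variations of $y$ and $A$, and proved the estimate exact for perfectly regular mappings with convex graph. We show that it is exact for every closed-graph mapping between Banach spaces. For linearly structured variations we give necessary and sufficient conditions under which, for all such mappings, the modulus equals that of the linearized inclusion. For regular convex mappings every structure has this property. When only $A$ varies and the nominal solution is zero, we obtain a second-order formula, valid for convex mappings and for mappings between Asplund spaces. Finally, we answer a question of Ioffe: the radius of regularity equals the modulus of surjection for all closed convex mappings into $Y$ if and only if $\dim Y<\infty$.

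**Key words:** Aubin property • Generalized equation • Metric regularity • Perfect regularity • Radius of regularity • Structured perturbation

**Mathematics Subject Classifications (2020):** Primary 49J53, 49K40; Secondary 46B20, 90C31.

## 1 Introduction

An upper estimate for a Lipschitz modulus usually follows from a general perturbation theorem. Showing that the estimate is exact takes more. In finite dimensions one can read the modulus from a normal cone at the nominal point. In infinite dimensions this may fail even for convex mappings, and *perfect regularity* [11] is the assumption that it does not.

Ioffe [10] uses this assumption twice. Let $F:X\rightrightarrows Y$ have closed graph, let $S(y,A)$ be the solution set of
$$y\in F(x)+Ax,$$
and let $\bar x\in S(\bar y,\bar A)$. Measure the parameter by $\nu(\|y\|,\|A\|)$, where $\nu$ is an absolute norm on $\mathbb R^2$ with dual norm $\nu^*$. Theorem 19.28 of [10] states that
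$$\operatorname{lip}S((\bar y,\bar A)|\bar x)\le \nu^*(1,\|\bar x\|)\operatorname{reg}(F+\bar A)(\bar x|\bar y),\tag{1.1}$$
with equality for perfectly regular convex mappings. Theorem 19.26 states that for such mappings the radius of regularity equals the modulus of surjection. Remark 19.27 asks for a convex mapping for which the latter equality fails.

The purpose of this paper is to remove both hypotheses from the first theorem, to extend it to structured perturbations, and to find how far such an extension can go.

After the preliminaries, Section 3 treats strictly differentiable perturbations. Its main result, Theorem 3.1, gives the exact modulus in two cases: when the derivative in the parameter is surjective, and when $F$ is convex and a Robinson-type condition holds jointly in the parameter and the unknown. It follows that (1.1) is *always* an equality (Corollary 3.3). Theorem 3.4 then characterizes the linear structures of the perturbation $(y,A)$ for which linearization preserves the modulus. The answer is different for closed-graph, regular, and regular convex mappings.

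If $y$ is kept fixed, the factor in (1.1) becomes $\|\bar x\|$, and at $\bar x=0$ the product may be $0\cdot\infty$. Section 4 resolves this case. Section 5 shows that the normal cone at the nominal point gives the modulus for all regular convex mappings exactly when the parameter enters through a compact operator. The same construction answers the question about the radius. Earlier work is discussed in the comments closing these three sections.

**Notation.** $X$, $Y$, $P$ are real Banach spaces, with $X$ and $Y$ nonzero. $B_X$ is the closed unit ball, $B(x,r)=x+rB_X$, and $\mathcal L(X,Y)$ is the space of bounded linear operators. A set-valued mapping is *convex* if its graph is convex. A norm $\nu$ is *absolute* if $\nu(s,t)=\nu(|s|,|t|)$. For nonnegative quantities we set $\sup\emptyset=0$, $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$.

## 2 Preliminaries

### 2.1 Regularity and Solution Maps

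Let $S:P\rightrightarrows X$ and $\bar x\in S(\bar p)$. The *Lipschitz modulus* $\operatorname{lip}S(\bar p|\bar x)$ is the infimum of $L>0$ such that
$$d(x,S(p'))\le L\|p'-p\|$$
whenever $x\in S(p)$ and $(p,p',x)$ is close to $(\bar p,\bar p,\bar x)$. It is upper semicontinuous on the graph of $S$. If $L$ is strictly larger than the modulus, we can choose $u\in S(p')$ with $\|u-x\|\le L\|p'-p\|$.

The moduli of regularity and surjection of $F:X\rightrightarrows Y$ satisfy [10, Theorem 19.2]
$$\operatorname{reg}F(\bar x|\bar y)=\operatorname{lip}F^{-1}(\bar y|\bar x)=1/\operatorname{sur}F(\bar x|\bar y).$$
The mapping is *regular* at $(\bar x,\bar y)$ if this number is finite.

We shall compare the mappings
$$S(p)=\{x:\ g(p,x)\in F(x)\},\qquad S_0(p)=F^{-1}(\Lambda p)$$
under the following assumption.

**(A)** $F$ has closed graph, $0\in F(\bar x)$, $g(0,\bar x)=0$, $\Lambda\in\mathcal L(P,Y)$, and for every $\eta>0$ the inequality
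$$\|g(p',x')-g(p,x)-\Lambda(p'-p)\|\le\eta(\|p'-p\|+\|x'-x\|)\tag{2.1}$$
holds for all $(p,x)$ and $(p',x')$ near $(0,\bar x)$.

An inclusion $0\in f(p,x)+G(x)$, with $f$ strictly differentiable at the nominal solution and $\operatorname{Graph}G$ closed, takes this form once the affine approximation of $f(0,\cdot)$ is added to $G$. This operation preserves convexity.

The next two lemmas are versions of the Lyusternik–Graves theorem and of the local regularity criterion (see [6], [10, Theorem 19.3]).

**Lemma 2.1.** *Assume* (A) *and let $\operatorname{reg}F(\bar x|0)<K<\infty$. Then*
$$d(x,S(p))\le 2K\|g(p,x)-v\|$$
*for all $(p,x,v)$ near $(0,\bar x,0)$ with $v\in F(x)$.*

*Proof.* Take $\eta=1/(2K)$ in (2.1). Starting from $(x_0,v_0)=(x,v)$, set $v_{n+1}=g(p,x_n)$ and choose $x_{n+1}\in F^{-1}(v_{n+1})$ with $\|x_{n+1}-x_n\|\le K\|v_{n+1}-v_n\|$. Then $\|v_{n+1}-v_n\|\le2^{-n}\|v_1-v_0\|$. So if $(p,x,v)$ is close enough to $(0,\bar x,0)$, the iterates stay where regularity and (2.1) apply. The points $x_n$ converge to an element of $S(p)$ within $2K\|v_1-v_0\|$ of $x$. ■

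**Lemma 2.2.** *Let $T:P\rightrightarrows X$ have closed graph, $\bar x\in T(\bar p)$ and $L>0$. Suppose that for each $(p,x)\in\operatorname{Graph}T$ near $(\bar p,\bar x)$ we have $d(x,T(p'))\le L\|p'-p\|$ for all $p'$ in a neighborhood of $p$, which may depend on $(p,x)$. Then $\operatorname{lip}T(\bar p|\bar x)\le L$.*

*Proof.* Take $L'>L$, a point $(p,x)$ of the graph near $(\bar p,\bar x)$, and a small $q\ne0$. The set
$$M=\{(t,u):\ 0\le t\le1,\ u\in T(p+tq),\ \|u-x\|\le tL'\|q\|\}$$
is nonempty and complete in the metric $\rho=\max\{|t-t'|,\|u-u'\|/(L'\|q\|)\}$. Ekeland's principle, applied to the function $-t$, gives $(t,u)\in M$ such that $t'-t\le\rho/2$ for all $(t',u')\in M$. If $t<1$, the hypothesis at $(p+tq,u)$ gives, for small $s>0$, a point $(t+s,u')\in M$ with $\rho=s$. This is impossible. Hence $t=1$ and $d(x,T(p+q))\le L'\|q\|$. ■

### 2.2 Dual Formulas

Let $F$ be convex with closed graph and $0\in F(\bar x)$. By the Robinson–Ursescu theorem, $F$ is regular at $(\bar x,0)$ if and only if $0\in\operatorname{int}F(X)$. Set
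$$\sigma(x^*,y^*)=\sup\{\langle x^*,x-\bar x\rangle+\langle y^*,y\rangle:\ y\in F(x)\}.$$
This function is nonnegative, and its zero set is the normal cone to the graph at $(\bar x,0)$. The Ioffe–Sekiguchi formula ([11], [10, Theorem 19.16]), with its penalty term written as a constraint, is
$$\operatorname{sur}F(\bar x|0)=\lim_{\varepsilon\downarrow0}\inf\{\|x^*\|:\ \|y^*\|=1,\ \sigma(x^*,y^*)\le\varepsilon\}.\tag{2.2}$$

For any closed-graph $F$, let $N_F(x,y)$ be the Fréchet normal cone to the graph at $(x,y)$. If $X$ and $Y$ are Asplund spaces, then [12, Theorem 4.1]
$$\operatorname{sur}F(x|y)=\lim_{\varepsilon\downarrow0}\inf\{\|x^*\|:\ (x^*,y^*)\in N_F(u,v),\ \|y^*\|=1,\ \|u-x\|+\|v-y\|\le\varepsilon\}.\tag{2.3}$$
For convex $F$, (2.3) holds in all Banach spaces by (2.2). Indeed, $\sigma$ is small on bounded normals at points near $(\bar x,0)$. Conversely, by the Brøndsted–Rockafellar theorem, a pair with $\sigma\le\varepsilon$ is within $\sqrt\varepsilon$ of a normal at a point within $\sqrt\varepsilon$ of $(\bar x,0)$.

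Finally, for $A\in\mathcal L(X,Y)$,
$$(x^*,y^*)\in N_F(x,y)\iff(x^*-A^*y^*,y^*)\in N_{F+A}(x,y+Ax),\tag{2.4}$$
and the counterpart of $\sigma$ for $F+A$ at $(\bar x,A\bar x)$ is $\sigma(x^*+A^*y^*,y^*)$.

## 3 The Exact Lipschitz Modulus

### 3.1 Strictly Differentiable Perturbations

For $G\subset\operatorname{Graph}F$ and $\delta>0$ set
$$\mu(G,\delta)=\sup\Big\{\frac{d(x,F^{-1}(v+\Lambda q))}{\|q\|}:\ (x,v)\in G,\ 0<\|q\|\le\delta\Big\}.$$
Let $\Gamma_\delta=\{(x,v)\in\operatorname{Graph}F:\|x-\bar x\|\le\delta,\ \|v\|\le\delta\}$ and
$$\kappa_\Lambda=\lim_{\delta\downarrow0}\mu(\Gamma_\delta,\delta).$$
If $F$ is regular, then $\kappa_\Lambda\le\|\Lambda\|\operatorname{reg}F(\bar x|0)$.

**Theorem 3.1.** *Assume* (A) *and one of the conditions*

**(Q1)** $\Lambda(P)=Y$;

**(Q2)** *$F$ is convex and $0\in\operatorname{int}(F(X)+\Lambda(P))$.*

*Then*
$$\operatorname{lip}S(0|\bar x)=\operatorname{lip}S_0(0|\bar x)=\begin{cases}\kappa_\Lambda,&\text{if $F$ is regular at }(\bar x,0),\\ \infty,&\text{otherwise.}\end{cases}$$
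*Moreover, if $F$ is convex and regular at $(\bar x,0)$, then*
$$\kappa_\Lambda=\limsup_{0\ne q\to0}\frac{d(\bar x,F^{-1}(\Lambda q))}{\|q\|}=\lim_{\varepsilon\downarrow0}\sup\{\|\Lambda^*y^*\|:\ \|x^*\|\le1,\ \sigma(x^*,y^*)\le\varepsilon\}.\tag{3.1}$$

The proof rests on a formula that needs neither (Q1) nor (Q2). It involves only the part of the graph reached by the perturbed inclusions,
$$\Gamma_\delta(g)=\{(x,g(p,x)):\ x\in S(p),\ \|p\|\le\delta,\ \|x-\bar x\|\le\delta\}.$$

**Proposition 3.2.** *If* (A) *holds and $F$ is regular at $(\bar x,0)$, then*
$$\operatorname{lip}S(0|\bar x)=\lim_{\delta\downarrow0}\mu(\Gamma_\delta(g),\delta)\le\kappa_\Lambda.$$

*Proof.* Denote the limit by $m$. Continuity of $g$ at $(0,\bar x)$ gives $m\le\kappa_\Lambda<\infty$. Fix $K>\operatorname{reg}F(\bar x|0)$ and $\eta>0$. Let $(p,x)\in\operatorname{Graph}S$ be close to $(0,\bar x)$, let $q\ne0$ be small, and put $v=g(p,x)$.

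There is $u\in F^{-1}(v+\Lambda q)$ with $\|u-x\|\le(m+\eta)\|q\|$. Lemma 2.1 and (2.1) give
$$d(u,S(p+q))\le2K\|g(p+q,u)-v-\Lambda q\|\le2K\eta(1+m+\eta)\|q\|.$$
Since $\eta$ is arbitrary, $\operatorname{lip}S(0|\bar x)\le m$.

Conversely, if $L>\operatorname{lip}S(0|\bar x)$, there is $u\in S(p+q)$ with $\|u-x\|\le L\|q\|$. Regularity and (2.1) give
$$d(u,F^{-1}(v+\Lambda q))\le K\eta(1+L)\|q\|.$$
Hence $m\le L+K\eta(1+L)$, and the opposite inequality follows. ■

*Proof of Theorem 3.1.* The mapping $g_0(p,x)=\Lambda p$ also satisfies (A), so it is enough to compute $\operatorname{lip}S(0|\bar x)$.

**1. The case (Q1).** Apply Lemma 2.1 with the regular mapping $\Lambda$ in place of $F$, with unknown $p$ and parameter $(x-\bar x,v)$, to the equation
$$v-g(p,x)+\Lambda p=\Lambda p.$$
For $(x,v)$ near $(\bar x,0)$ we obtain a solution $p(x,v)$ of $g(p,x)=v$, with $p(x,v)\to0$ as $(x,v)\to(\bar x,0)$. Thus every $\Gamma_\delta(g)$ contains some $\Gamma_{\delta'}$. If $F$ is regular, Proposition 3.2 gives $\operatorname{lip}S(0|\bar x)=\kappa_\Lambda$.

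It remains to show that $\operatorname{lip}S(0|\bar x)<L<\infty$ implies regularity. Choose $c>0$ such that $B_Y\subset\Lambda(cB_P)$, and take $\eta=1/(2c(1+L))$. Let $(x,v)\in\operatorname{Graph}F$ be near $(\bar x,0)$ and let $w$ be near $0$. Put $p=p(x,v)$ and choose $q$ with $\Lambda q=w-v$ and $\|q\|\le c\|w-v\|$. There is $u\in S(p+q)$ with $\|u-x\|\le L\|q\|$. For $v'=g(p+q,u)\in F(u)$ we then have
$$\|u-x\|\le cL\|w-v\|,\qquad\|w-v'\|\le\tfrac12\|w-v\|.$$
Repeat this step from $(u,v')$. The iterates remain near $(\bar x,0)$ and converge. As the graph is closed, $d(x,F^{-1}(w))\le2cL\|w-v\|$.

**2. The case (Q2), with $F$ not regular.** The Robinson–Ursescu theorem for $(x,p)\mapsto F(x)+\Lambda p$ gives $r>0$ with $rB_Y\subset F(B(\bar x,1))+\Lambda(B_P)$. Therefore
$$r\le\sigma(x^*,y^*)+\|x^*\|+\|\Lambda^*y^*\|\quad\text{whenever }\|y^*\|=1.$$
By (2.2) there are $x_n^*\to0$ and unit vectors $y_n^*$ with $\sigma_n=\sigma(x_n^*,y_n^*)\to0$. So $\liminf\|\Lambda^*y_n^*\|\ge r$.

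Suppose $\operatorname{lip}S(0|\bar x)<L<\infty$. Fix $\eta<r/(1+L)$ and then a small $t>0$. For each $q\in tB_P$ there is $u\in S(q)$ with $\|u-\bar x\|\le Lt$. Hence
$$\langle y_n^*,\Lambda q\rangle\le\langle y_n^*,g(q,u)\rangle+\eta(1+L)t\le\sigma_n+Lt\|x_n^*\|+\eta(1+L)t.$$
Taking the supremum over $q$ and letting $n\to\infty$, we get $r\le\eta(1+L)$, a contradiction.

**3. The case of a regular convex $F$.** Set $\psi(y)=d(\bar x,F^{-1}(y))$ and denote the middle term of (3.1) by $\lambda$. Since $(\bar x,0)\in\Gamma_\delta(g)$, Proposition 3.2 gives $\lambda\le\operatorname{lip}S(0|\bar x)\le\kappa_\Lambda$. We prove that $\kappa_\Lambda\le\lambda$.

Fix $K>\operatorname{reg}F(\bar x|0)$, $\eta\in(0,1)$, and then a small $t>0$. Let $\|q\|=t$ and $(x,v)\in\Gamma_{\eta t}$. Choose $u_0\in F^{-1}(\Lambda q)$ with $\|u_0-\bar x\|\le(\lambda+\eta)t$. By regularity there is $u\in F^{-1}(v+\Lambda q)$ with $\|u-u_0\|\le K\eta t$. Convexity gives
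$$x+s(u-x)\in F^{-1}(v+\Lambda(sq)),\qquad0<s\le1.$$
As $\|u-x\|\le(\lambda+(2+K)\eta)t$, we obtain $\kappa_\Lambda\le\mu(\Gamma_{\eta t},\eta t)\le\lambda+(2+K)\eta$. Now let $\eta\to0$.

**4. The dual formula.** The function $\psi$ is convex, nonnegative and bounded near $0$, with $\psi(0)=0$. It is therefore Lipschitz near $0$, with a constant $\ell$, say. The rule for the conjugate of a sum, one term of which is continuous, gives
$$\psi^*(y^*)=\sup_{y\in F(x)}\big(\langle y^*,y\rangle-\|x-\bar x\|\big)=\min_{\|x^*\|\le1}\sigma(x^*,y^*).\tag{3.2}$$
So the supremum in (3.1) is $m_\varepsilon=\sup\{\|\Lambda^*y^*\|:\psi^*(y^*)\le\varepsilon\}$. Put $m=\lim_{\varepsilon\downarrow0}m_\varepsilon$.

Fenchel's inequality gives $\sup_{\|q\|=t}\psi(\Lambda q)\ge tm_\varepsilon-\varepsilon$. Letting first $\varepsilon$ and then $t$ tend to zero, we get $\lambda\ge m$.

Conversely, for small $q$ take $y^*\in\partial\psi(\Lambda q)$. Then
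$$\psi(\Lambda q)+\psi^*(y^*)=\langle y^*,\Lambda q\rangle\le\ell\|\Lambda q\|,$$
and both terms on the left are nonnegative. If $\ell\|\Lambda q\|\le\varepsilon$, it follows that $\psi^*(y^*)\le\varepsilon$ and $\psi(\Lambda q)\le m_\varepsilon\|q\|$. Thus $\lambda\le m$. ■

### 3.2 Joint Variations of the Right-Hand Side and the Operator

**Corollary 3.3.** *Let $F$ have closed graph, let $S(y,A)=\{x:y\in F(x)+Ax\}$, and let $\bar x\in S(\bar y,\bar A)$. If the parameter is measured by $\nu(\|y\|,\|A\|)$ with $\nu$ an absolute norm, then*
$$\operatorname{lip}S((\bar y,\bar A)|\bar x)=\nu^*(1,\|\bar x\|)\operatorname{reg}(F+\bar A)(\bar x|\bar y).$$
*If $\bar x\ne0$, then for $T(A)=S(\bar y,A)$ we also have*
$$\operatorname{lip}T(\bar A|\bar x)=\|\bar x\|\operatorname{reg}(F+\bar A)(\bar x|\bar y).\tag{3.3}$$

*Proof.* Replacing $F$ by $F+\bar A-\bar y$, we may assume $\bar y=0$ and $\bar A=0$. Then (A) holds with $g((y,A),x)=y-Ax$ and $\Lambda(y,A)=y-A\bar x$. Put $\rho=\nu^*(1,\|\bar x\|)$, so that $\|\Lambda\|\le\rho$.

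Choose $\alpha,\beta\ge0$ with $\nu(\alpha,\beta)=1$ and $\alpha+\beta\|\bar x\|=\rho$, and a unit functional $u^*$ with $\langle u^*,\bar x\rangle=\|\bar x\|$. For $w\in Y$, the pair $(\alpha w,-\beta\langle u^*,\cdot\rangle w)$ has norm $\|w\|$, and $\Lambda$ maps it to $\rho w$. So $\Lambda$ maps the unit ball onto $\rho B_Y$. Hence (Q1) holds and, by the definition of $\kappa_\Lambda$, we have $\kappa_\Lambda=\rho\operatorname{reg}F(\bar x|0)$.

For (3.3), argue in the same way with $\Lambda A=-A\bar x$ and $\rho=\|\bar x\|$. ■

### 3.3 Structured Variations

Often only some pairs $(y,A)$ are admissible, for instance those preserving a sparsity pattern. Fix $\bar x$. By a *structure* we mean a bounded linear map $p\mapsto(y_p,A_p)$ from $P$ into $Y\times\mathcal L(X,Y)$. It determines
$$g(p,x)=y_p-A_px,\qquad\Lambda p=y_p-A_p\bar x.$$
Thus $S(p)$ is the solution set of $y_p\in F(x)+A_px$, while $S_0(p)$ is that of $y_p\in F(x)+A_p\bar x$. We ask when
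$$\operatorname{lip}S(0|\bar x)=\operatorname{lip}S_0(0|\bar x).\tag{3.4}$$

**Theorem 3.4.** *Fix a structure and put $C=\operatorname{cl}\Lambda(B_P)$. Let $F$ range over the closed-graph mappings $X\rightrightarrows Y$ with $0\in F(\bar x)$.*

(a) *Equality (3.4) holds for all $F$ if and only if $A_p(X)\subset\Lambda(P)$ for every $p$.*

(b) *It holds for all $F$ regular at $(\bar x,0)$ if and only if either $\Lambda=0$, or $A_p(X)\subset\operatorname{span}C$ for every $p$.*

(c) *It holds for all convex $F$ regular at $(\bar x,0)$, whatever the structure.*

*Proof.* Part (c) follows from Theorem 3.1, since regularity of a convex $F$ implies (Q2).

For the other parts we use the following observation. Let $Z$ be a Banach space continuously embedded in $Y$ and containing every $A_p(X)$. By the closed graph theorem, $(p,h)\mapsto A_ph$ is separately continuous into $Z$. By uniform boundedness, there is $c>0$ with
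$$\|A_ph\|_Z\le c\|p\|\|h\|.\tag{3.5}$$

**1. Sufficiency in (a).** Let $Z=\Lambda(P)$, with the norm of $P/\ker\Lambda$. If $Z=\{0\}$, then $S=S_0$. Otherwise consider $F_Z(x)=F(x)\cap Z$, whose graph is closed in $X\times Z$. By (3.5), $g(p,x)=\Lambda p-A_p(x-\bar x)$ satisfies (2.1) as a mapping into $Z$. Replacing $F$ by $F_Z$ changes neither $S$ nor $S_0$, and (Q1) now holds. Theorem 3.1 applies.

**2. Necessity in (a).** Suppose $A_ph\notin\Lambda(P)$. Put
$$p_n=p/n^2,\qquad x_n=\bar x+h/n,\qquad z_n=g(p_n,x_n).$$
Then $z_n\to0$ and $z_n\notin\Lambda(P)$. Let the graph of $F$ be the closed set
$$(\{\bar x\}\times Y)\cup\{(x_n,z_n):n\ge1\}.$$
We have $S_0\equiv\{\bar x\}$, so its modulus is zero. On the other hand, $S(0)=\{\bar x\}$, $x_n\in S(p_n)$ and $\|x_n-\bar x\|/\|p_n\|\to\infty$. So the modulus of $S$ is infinite.

**3. Sufficiency in (b).** If $\Lambda=0$, both moduli vanish by Proposition 3.2. Otherwise apply (3.5) to $Z=\operatorname{span}C$, which is a Banach space with unit ball $C$. For $c\|x-\bar x\|\le1/2$ and $p\in B_P$ we get $A_p(x-\bar x)\in C/2$. The operator $\Lambda_x=g(\cdot,x)$ therefore satisfies
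$$\tfrac12\|\Lambda^*y^*\|\le\|\Lambda_x^*y^*\|\le2\|\Lambda^*y^*\|\qquad(y^*\in Y^*).$$
Let $(g',g'')$ be either $(g,g_0)$ or $(g_0,g)$, where $g_0(p,x)=\Lambda p$. By separation, $g'(B_P,x)\subset2\operatorname{cl}g''(B_P,x)$.

Take a small $\delta$ and $(x,v)\in\Gamma_\delta(g')$. There are $p_k\in2\delta B_P$ with $g''(p_k,x)\to v$. Lemma 2.1 gives $x_k\to x$ with $g''(p_k,x_k)\in F(x_k)$, and then $g''(p_k,x_k)\to v$. Thus
$$\Gamma_\delta(g')\subset\operatorname{cl}\Gamma_{2\delta}(g'').$$
Regularity makes $(x,y)\mapsto d(x,F^{-1}(y))$ continuous near $(\bar x,0)$, so for small $\delta$ taking this closure does not change $\mu$. Proposition 3.2 gives both inequalities in (3.4).

**4. Necessity in (b).** Suppose $\Lambda\ne0$ and $A_ph\notin\operatorname{span}C$, with $\|h\|=1$. Put $t_n=2^{-n}$, $x_n=\bar x+t_nh$ and $z_n=g(t_np,x_n)$. Then $z_n\notin C$, so $\rho_n=\min\{d(z_n,C),t_n/2\}>0$. Define $F$ by
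$$F^{-1}(y)=\{\bar x\}\cup\{x_n+\min(\|y-z_n\|,\rho_n)\,h:\ n\ge1\}.$$
Each branch is 1-Lipschitz, and the $n$th lies in $\bar x+[t_n,3t_n/2]h$. So $F$ has closed graph and is regular. All branches are constant on $C$, whence $\operatorname{lip}S_0(0|\bar x)=0$.

However, $x_n\in S(t_np)$, and for each $n$ we have $d(x_n,F^{-1}(z_n+\Lambda q))=\|\Lambda q\|$ for all sufficiently small $q$. By Proposition 3.2, $\operatorname{lip}S(0|\bar x)\ge\|\Lambda\|>0$. ■

*Remark 3.5.* Convexity alone is not enough in (c) or in (Q2). Take $X=Y=P=\mathbb R$, $\bar x=0$, $F\equiv\{0\}$, $y_p=0$ and $A_px=px$. Then $S_0\equiv\mathbb R$, whereas $S(0)=\mathbb R$ and $S(p)=\{0\}$ for $p\ne0$.

### 3.4 Comments

Condition (Q1) is the ample parameterization of Dontchev and Rockafellar. Under it, the equivalence of the Aubin property of $S$ and regularity of $F$ is known [6]. Aragón Artacho and Mordukhovich [1] give modulus estimates in both directions in Banach spaces, and further upper estimates are in [7]. Step 1 of the proof of Theorem 3.1 follows this established line of argument. What it records is that no constant is lost. The rank-one choice in Corollary 3.3 is the classical backward error construction of Rigal and Gaches [13].

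Exact coderivative formulas for parametric systems are known under regularity and finite-dimensionality assumptions [12, Chapter 4]. Exact moduli for infinite linear inequality systems under block perturbations of the right-hand side are in [4]. For $\Lambda=I$, formula (3.1) reduces to the results of [11]. The additions here are the exact modulus of the nonlinear problem under (Q2), in arbitrary Banach spaces, and the classification in Theorem 3.4.

## 4 Variations of the Operator at the Zero Solution

### 4.1 A Second-Order Formula

We turn to the case excluded from (3.3). Absorbing $\bar A$ and $\bar y$ into $F$, we assume $0\in F(0)$ and consider
$$T(A)=\{x:\ 0\in F(x)+Ax\}.$$
Here $\Lambda=0$, so the linearized solution map is constant.

Let $W_\varepsilon$ be the set of quadruples $(x,y,x^*,y^*)$ with $y\in F(x)$, $(x^*,y^*)\in N_F(x,y)$ and
$$0<\|x\|\le\varepsilon,\qquad\|y\|\le\varepsilon\|x\|,\qquad\|x^*\|\le\varepsilon,\qquad\|y^*\|=1.$$

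**Theorem 4.1.** *Let $F$ have closed graph and $0\in F(0)$. Then*
$$\operatorname{lip}T(0|0)=\lim_{\varepsilon\downarrow0}\sup\{\|x\|\operatorname{reg}(F+A)(x|0):\ \|A\|\le\varepsilon,\ x\in T(A),\ 0<\|x\|\le\varepsilon\}.\tag{4.1}$$
*If in addition $F$ is convex, or $X$ and $Y$ are Asplund spaces, then*
$$\operatorname{lip}T(0|0)=\lim_{\varepsilon\downarrow0}\ \sup_{W_\varepsilon}\ \frac{\|x\|^2}{|\langle x^*,x\rangle+\langle y^*,y\rangle|}.\tag{4.2}$$

*Proof.* Denote the right-hand sides by $\theta_1$ and $\theta_2$.

**1.** By (3.3), the expression under the supremum in (4.1) is $\operatorname{lip}T(A|x)$. Upper semicontinuity gives $\theta_1\le\operatorname{lip}T(0|0)$. Now let $L>\theta_1$. The hypothesis of Lemma 2.2 holds at the points $(A,x)$ of the graph near the origin with $x\ne0$. It also holds when $x=0$, since $0\in T(A')$ for every $A'$. The graph of $T$ is closed, so (4.1) follows.

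**2.** We show that $\theta_2\le\theta_1$. Take a quadruple in $W_\varepsilon$ and put $\gamma=\langle x^*,x\rangle+\langle y^*,y\rangle$. Choose $u^*\in X^*$ and $e\in Y$ with
$$\langle u^*,x\rangle=1,\qquad\|u^*\|=1/\|x\|,\qquad\langle y^*,e\rangle=1,\qquad\|e\|\le2.$$
Define
$$Ah=-\langle u^*,h\rangle y+\big\langle x^*-\langle x^*,x\rangle u^*,h\big\rangle e.$$
Then $\|A\|\le5\varepsilon$, $Ax=-y$ and $x^*-A^*y^*=\gamma u^*$. Thus $x\in T(A)$, and (2.3) and (2.4) give $\operatorname{sur}(F+A)(x|0)\le|\gamma|/\|x\|$. In other words,
$$\|x\|\operatorname{reg}(F+A)(x|0)\ge\|x\|^2/|\gamma|.$$

**3.** To prove $\theta_1\le\theta_2$, let $0<L<\theta_1$ and $\varepsilon>0$. There are $A$, $x\in T(A)$ and $c$ such that
$$\|A\|\le\varepsilon,\qquad0<\|x\|\le\varepsilon,\qquad\operatorname{sur}(F+A)(x|0)<c<\|x\|/L.$$
By (2.3) and (2.4), there are points $(x_n,y_n)\to(x,-Ax)$ of $\operatorname{Graph}F$ and normals $(x_n^*,y_n^*)\in N_F(x_n,y_n)$ with $\|y_n^*\|=1$ and $\|x_n^*-A^*y_n^*\|\le c$. For large $n$ these quadruples belong to $W_{(2+1/L)\varepsilon}$, and
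$$|\langle x_n^*,x_n\rangle+\langle y_n^*,y_n\rangle|\le c\|x_n\|+\|y_n+Ax_n\|<\|x_n\|^2/L.$$
Hence $\theta_2\ge L$. ■

*Example 4.2.* Let $F:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, with $F(0)=0$. The normals have the form $(-F'(x)^*y^*,y^*)$, and
$$F(x)-F'(x)x=-\tfrac12F''(0)(x,x)+o(\|x\|^2).$$
By compactness of the unit spheres, (4.2) becomes
$$\operatorname{lip}T(0|0)=\sup\Big\{\frac{2}{|\langle y^*,F''(0)(h,h)\rangle|}:\ F'(0)h=0,\ F'(0)^*y^*=0,\ \|h\|=\|y^*\|=1\Big\}.$$
For $F(x)=cx^2$ on the line, with $c\neq0$, this gives $1/|c|$, in agreement with $T(a)=\{0,-a/c\}$.

### 4.2 Comments

The example shows that $T$ can have a finite positive modulus although $F$ is not regular. By Corollary 3.3, this cannot happen when $y$ is also allowed to vary freely. The operator in Step 2 is a rank-two version of the perturbations used in radius theorems [5]. Prescribing both $Ax$ and $A^*y^*$ is also a familiar device in work on the radius of subregularity; see [14].

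## 5 The Normal Cone and the Radius of Regularity

### 5.1 The Role of Compactness

In this section $F$ is convex, has closed graph, and is regular at $(\bar x,0)$. Setting $\varepsilon=0$ in (3.1) leads to the number
$$\kappa^0_\Lambda=\sup\{\|\Lambda^*y^*\|:\ (x^*,y^*)\in N_F(\bar x,0),\ \|x^*\|\le1\}.$$
*Perfect regularity* is the equality $\kappa_I=\kappa^0_I$, where $I$ is the identity of $Y$. We also set
$$\operatorname{rad}_\Lambda F=\inf\{\|\Delta\|:\ \Delta\in\mathcal L(X,P),\ F+\Lambda\Delta\text{ is not regular at }(\bar x,\Lambda\Delta\bar x)\}.$$
For $\Lambda=I$ this is the *radius of regularity* $\operatorname{rad}F(\bar x|0)$. The usual arguments [5, 10] give the following bounds.

**Lemma 5.1.** $1/\kappa_\Lambda\le\operatorname{rad}_\Lambda F\le1/\kappa_\Lambda^0$.

*Proof.* If $F+\Lambda\Delta$ is not regular, (2.2) gives a sequence with
$$\|y_n^*\|=1,\qquad\sigma(x_n^*,y_n^*)\to0,\qquad\|x_n^*-\Delta^*\Lambda^*y_n^*\|\to0.$$
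Since $F$ is regular, $\liminf\|x_n^*\|>0$. Dividing by $\|x_n^*\|$ and using (3.1), we get $1\le\|\Delta\|\kappa_\Lambda$.

Now let $(x^*,y^*)\in N_F(\bar x,0)$ with $\|x^*\|\le1$ and $\Lambda^*y^*\ne0$. Choose $p$ with $\langle\Lambda^*y^*,p\rangle=1$ and put $\Delta=\langle x^*,\cdot\rangle p$. By (2.4), $(0,y^*)$ is normal to the graph of $F+\Lambda\Delta$, so this mapping is not regular. Finally, $\|\Delta\|\le\|p\|$, and $\|p\|$ can be taken arbitrarily close to $1/\|\Lambda^*y^*\|$. ■

**Theorem 5.2.** *Let $\Lambda\in\mathcal L(P,Y)$.*

(a) *If $\Lambda$ is compact, then $\kappa_\Lambda=\kappa_\Lambda^0$ and $\operatorname{rad}_\Lambda F=1/\kappa_\Lambda$ for every closed-graph convex $F$ regular at $(\bar x,0)$.*

(b) *If $\Lambda$ is not compact, then for any $a\in(0,\infty)$ and $b\in[a,\infty]$ there is a closed-graph convex $F:X\rightrightarrows Y$, regular at $(0,0)$, with*
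$$\kappa_\Lambda=1/a,\qquad\kappa^0_\Lambda=1/b,\qquad\operatorname{rad}_\Lambda F=b.$$

*Proof.* **1.** The sets $D_\varepsilon=\{y^*:\psi^*(y^*)\le\varepsilon\}$ are weak\* compact, since $\psi$ is bounded near zero. They decrease to $D_0$. If $\Lambda$ is compact, then $y^*\mapsto\|\Lambda^*y^*\|$ is weak\* continuous on bounded sets, so its maxima over $D_\varepsilon$ converge to its maximum over $D_0$. By (3.1) and (3.2) this says that $\kappa_\Lambda=\kappa^0_\Lambda$. Lemma 5.1 completes the proof of (a).

**2.** For (b) we use a theorem of I. and T. Banakh [2]: *if $\Lambda:P\to Y_0$ is a noncompact operator between Banach spaces with dense range, then $R\Lambda$ is noncompact for some $R\in\mathcal L(Y_0,c_0)$.*

Apply it with $Y_0=\operatorname{cl}\Lambda(P)$. The coordinate functionals of $R\Lambda$ tend to zero weak\* but not in norm. Extend the coordinate functionals of $R$ to $Y$ by the Hahn–Banach theorem, pass to a subsequence, and rescale. We obtain a bounded sequence $(y_n^*)\subset Y^*$ such that
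$$\|\Lambda^*y_n^*\|=1,\qquad\Lambda^*y_n^*\to0\ \text{ weak}^*.$$

Choose unit vectors $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and define
$$f(y)=\max\Big\{\frac{\langle y_1^*,y\rangle}{b},\ \sup_n\Big(\frac{\langle y_n^*,y\rangle}{a}-\frac1n\Big)\Big\},\qquad F(x)=\{y:\ f(y)\le\langle e^*,x\rangle\}.$$
The function $f$ is convex and Lipschitz, and $f(0)=0$. So $F$ has closed convex graph and $F(X)=Y$, and $F$ is regular at $(0,0)$.

We have $d(0,F^{-1}(y))=\max\{f(y),0\}$ and $\sup_{\|q\|=t}f(\Lambda q)=t/a$. By (3.1), $\kappa_\Lambda=1/a$. Moreover, $(-e^*,y_1^*/b)\in N_F(0,0)$, so $\kappa^0_\Lambda\ge1/b$.

**3.** Let $\|\Delta\|<b$ and put $q=-\Delta e$. We claim that $f(t\Lambda q)<t$ for small $t>0$. The first term in the maximum is at most $t\|q\|/b<t$. There is $N$ such that $\langle\Lambda^*y_n^*,q\rangle\le a/2$ for $n>N$, so the terms with these indices are at most $t/2$. The remaining $N$ terms are negative when $t$ is small. This proves the claim.

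Fix such a $t$. For all $y$ near zero, $f(y+t\Lambda q)<t$, which implies $y\in(F+\Lambda\Delta)(te)$. By the Robinson–Ursescu theorem, $F+\Lambda\Delta$ is regular at $(0,0)$. Together with Lemma 5.1 this yields
$$b\le\operatorname{rad}_\Lambda F\le1/\kappa_\Lambda^0\le b.\qquad■$$

Taking $\Lambda=I$, we obtain the answer to the question in [10, Remark 19.27].

**Corollary 5.3.** *The radius of regularity equals the modulus of surjection for all closed-graph convex mappings $X\rightrightarrows Y$ if and only if $\dim Y<\infty$. If $\dim Y=\infty$, then for any $a\in(0,\infty)$ and $b\in[a,\infty]$ there is such a mapping with modulus of surjection $a$ and radius $b$.*

For example, let $X=\mathbb R$, $Y=\ell_2$ and
$$F(x)=\{y\in\ell_2:\ y_n\le x+1/n\ \text{ for all }n\}.$$
Then $\operatorname{sur}F(0|0)=1$, yet $F+A$ is regular at the origin for every linear $A$.

### 5.2 Comments

The radius theorem in finite dimensions is due to Dontchev, Lewis and Rockafellar [5]. Ioffe [9] showed by a nonconvex example that it fails for linear perturbations in Hilbert space. For Lipschitz perturbations, Gfrerer and Kruger [8] proved it in Asplund spaces.

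The function $f$ above is of the type used by Borwein and Fabian [3] to separate Gâteaux from Fréchet differentiability. For $\Lambda=I$, the result of [2] is the Josefson–Nissenzweig theorem.
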